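# Sharp Rates for Learning from Label Proportions via Proportional Value Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning from label proportions (LLP) trains an instance-level classifier from bags whose labels are known only through their class counts. Proportional value classification (PVC; Ma et al., 2026a) fits the distribution of each count and allows dependence among the instances of a bag. However, its known estimation error bound is $\tilde O(q\sqrt{dm^3/n})$ for $n$ bags of size $m$, $q$ classes and pseudo-dimension $d$, and its guarantee against over-smoothing holds only at the population level. We show that the exact worst-case order of the estimation error is $qm\sqrt{d/n}$ for the cross-entropy loss and $(q+\sqrt{q\log 2m})\sqrt{d/(mn)}$ for the mean squared error. For a correctly specified model we obtain $1/n$ rates that are tight up to a logarithm. We also determine, up to absolute constants and for every bag size, how stably the count distribution determines the multiset of instance-level probabilities. This gives a finite-sample recovery guarantee for PVC that no learning rule can improve by more than a factor $O((\log(en/d))^{1/(2m)})$.

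## 1 INTRODUCTION

Individual labels are often expensive or confidential, while their totals over groups are available. LLP is the weakly supervised problem of learning a classifier from such totals (Quadrianto et al., 2009; Yu et al., 2014). Its sharpest guarantees assume that the instances of a bag are i.i.d. (Li et al., 2024; Busa-Fekete et al., 2025; Applebaum et al., 2025). Bags formed by region, patient or cluster generally violate this assumption.

Ma et al. (2026a) proposed PVC, which needs only the bags to be i.i.d. Like the count loss of Shukla et al. (2023), it turns the predictions on a bag into a distribution over counts, which it scores by the cross-entropy (CE) or the mean squared error (MSE). They proved three theorems. The count distribution determines the multiset of predictions. The population minimizer therefore recovers the multiset of posterior probabilities in each bag, so it does not over-smooth. Finally, the empirical minimizer has estimation error $\tilde O(q\sqrt{dm^3/n})$.

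These results leave two questions open. The first is whether the factor $m^{3/2}$ is necessary. The second is whether a small estimation error implies approximate recovery: inverting the aggregation means finding the roots of a polynomial of degree $m$, which can be badly conditioned. We answer both questions without changing the algorithm or adding assumptions. Table 1 summarizes the answers.

Table 1: Guarantees for PVC. The function $\omega_m$ is defined in Eq. (1).

| Quantity | Ma et al. (2026a) | This paper |
|---|---|---|
| Estimation error, CE | $\tilde O(q\sqrt{dm^3/n})$ | $\Theta(qm\sqrt{d/n})$ |
| Estimation error, MSE | $\tilde O(q\sqrt{dm^3/n})$ | $\Theta((q+\sqrt{q\log 2m})\sqrt{d/(mn)})$ |
| Correct model, per class, CE | $\tilde O(\sqrt{dm^3/n})$ | $\tilde\Theta(md/n)$ |
| Correct model, per class, MSE | $\tilde O(\sqrt{dm^3/n})$ | $\tilde\Theta(d/(n\sqrt m))$ |
| Inversion from error $\varepsilon$ | only $\varepsilon=0$ | $\Theta(\omega_m(\varepsilon))$ |
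| Recovery of the posterior multiset | population level | $\omega_m(\sqrt{d/n})$, up to $O((\log(en/d))^{1/(2m)})$ |

The contributions are the following:

- Analytically, we find the sharp modulus of continuity of the inverse of the PVC aggregation.
- For over-smoothing, we prove finite-sample guarantees at every noise level, with a recovery lower bound for all learning rules.
- For the estimation error, we find the optimal dependence on $m$, $n$, $d$ and $q$ under both losses.

## 2 PRELIMINARY

**Learning from label proportions.** A bag is $\mathbf B=[x_1,\dots,x_m]\in\mathcal X^m$, with hidden labels in $[q]=\{1,\dots,q\}$, $q\ge2$. Let $S_k$ be the number of labels equal to $k$, so that $\sum_kS_k=m$. We observe $n$ i.i.d. copies of $(\mathbf B,S_1,\dots,S_q)$. The distribution of $\mathbf B$ is arbitrary.

**Proportional value classification.** For $p\in[0,1]^m$, let $P_p$ be the law of a sum of independent Bernoulli variables with means $p_j$, called a Poisson binomial distribution. Write $f(\mathbf B)=(f(x_1),\dots,f(x_m))$. The PVC risk of class $k$ is
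$$\tilde R_k(f)=\mathbb E\,\mathcal L(P_{f(\mathbf B)},S_k),\qquad \mathcal L_{\rm CE}(P,l)=-\log P(l),\qquad \mathcal L_{\rm MSE}(P,l)=1-2P(l)+\|P\|_2^2 .$$
Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension at most $d$, where $1\le d\le n$. Let $\hat f_k$ minimize the empirical version of $\tilde R_k$ over $\mathcal F$. Put $\mathcal E_k(f)=\tilde R_k(f)-\inf_{\mathcal F}\tilde R_k$. The *estimation error* is $\sum_k\mathcal E_k(\hat f_k)$. As usual, we assume that minimizers exist and suprema are measurable.

**Assumptions.** Ma et al. (2026a) use the first assumption below to prove their Theorem 3 (see their Appendix B.5). The second is the setting of their Theorem 2. Each of our results states which it needs.

**Assumption 1** (Bounded outputs). For some $a\in(0,1/2]$, all $f\in\mathcal F$ take values in $[a,1-a]$.

**Assumption 2** (Correct model for class $k$). Given $\mathbf B$, the events $\{y_j=k\}$ are independent with probabilities $\eta_k(x_j)$. Some $f_k^*\in\mathcal F$ satisfies $P_{f_k^*(\mathbf B)}=P_{\eta_k(\mathbf B)}$ almost surely.

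**Distances.** Let $H^2(P,Q)=\sum_l(\sqrt{P(l)}-\sqrt{Q(l)})^2$, so that $H^2\le\|P-Q\|_1\le2H$. We compare multisets by
$$W(p,p')=\min_{\pi}\frac1m\sum_{j=1}^m|p_j-p'_{\pi(j)}|,$$
where $\pi$ ranges over permutations. This is the 1-Wasserstein distance between the empirical measures of the coordinates. The letters $C,c$ denote positive absolute constants, and $C_a$ depends only on $a$. Their values may change between occurrences.

## 3 THEORETICAL ANALYSIS

We begin with the stability of the aggregation. We then apply it to over-smoothing, and end with the estimation error.

### 3.1 Stability of the Aggregation

With $L=\log(1/\varepsilon)$, define
$$\omega_m(\varepsilon)=\begin{cases}1,&\varepsilon\ge1,\\[2pt] \min\{1,\ \log(em/L)/L\},&e^{-m}\le\varepsilon<1,\\[2pt] e\,\varepsilon^{1/m}/m,&0\le\varepsilon\le e^{-m}.\end{cases}\tag{1}$$

**Theorem 1.** *Let $m\ge1$.*

*(i) All $p,p'\in[0,1]^m$ satisfy $W(p,p')\le C\,\omega_m(\|P_p-P_{p'}\|_1)$.*

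*(ii) For every $\varepsilon\in(0,1)$ there are $p,p'\in[1/4,3/4]^m$ with $H(P_p,P_{p'})\le\varepsilon$ and $W(p,p')\ge c\,\omega_m(\varepsilon)$.*

*Proof Sketch (see Appendix B.1 for the full proof).* If the count distributions are close, then $\prod_j(t-p'_j)/\prod_j(t-p_j)$ is close to one on an ellipse around $[0,1]$. The logarithm of this ratio generates the differences of the Chebyshev moments of $p$ and $p'$. Integrating it against the derivative of a polynomial approximation to a Lipschitz function bounds $W$. A large ellipse gives the second line of Eq. (1), and a thin ellipse gives the third. Part (ii) uses repeated copies of Chebyshev nodes. □

The case $\varepsilon=0$ is Theorem 1 of Ma et al. (2026a). The exponent $1/m$ is familiar from root perturbation (Ostrowski, 1940; Bhatia et al., 1990), but a bound of order $\varepsilon^{1/m}$ says nothing until $\varepsilon$ is exponentially small in $m$. Theorem 1 gains a factor $m$ in that range, and it is sharp for all larger $\varepsilon$ as well.

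### 3.2 Mitigation of Over-Smoothing with Finitely Many Bags

Let $\mathcal W_k(f)=\mathbb E_{\mathbf B}W(f(\mathbf B),\eta_k(\mathbf B))$ be the recovery error on a fresh bag. For $\delta\in(0,1)$, put
$$\varepsilon_n^2=\frac{d\log(emn/d)+\log(2/\delta)}{n}.$$

**Theorem 2.** *(i) Under Assumption 2 and with either loss, $\mathcal W_k(\hat f_k)\le C\omega_m(\varepsilon_n)$ with probability at least $1-\delta$. Moreover,*
$$\mathbb E\,\mathcal W_k(\hat f_k)\le C\,(\log(en/d))^{1/(2m)}\,\omega_m\big(\sqrt{d/n}\big).\tag{2}$$

*(ii) For all $m$ and $n\ge d$, there are a class $\mathcal F\subseteq[1/4,3/4]^{\mathcal X}$ of pseudo-dimension at most $d$ and a bag distribution with the following property. For every learning rule with output $\tilde f:\mathcal X\to[0,1]$, there is $\eta_k\in\mathcal F$ such that data generated as in Assumption 2 give*
$$\mathbb E\,\mathcal W_k(\tilde f)\ge c\,\omega_m\big(\sqrt{d/n}\big).$$

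Appendix B.2 contains the proof. The extra factor in Eq. (2) is at most $e$ whenever $\log(en/d)\le e^{2m}$. Thus PVC is minimax optimal up to an absolute constant unless $n/d$ is doubly exponential in $m$.

The theorem also shows the limits of population-level recovery. If $n/d=m^\gamma$ for a fixed $\gamma\ge1$ and $m$ is large, the optimal error is of order $1/\gamma$ and does not vanish.

Suppose that $\eta_k$ and the members of $\mathcal F$ order each bag in the same way, as when a fixed score is recalibrated. Then $W(f(\mathbf B),\eta_k(\mathbf B))=m^{-1}\sum_j|f(x_j)-\eta_k(x_j)|$, so Theorem 2 bounds the instance-level error. The class in part (ii) has this property.

For a single count distribution, the extra factor in Eq. (2) can be avoided.

**Corollary 1.** *Given $n$ i.i.d. draws from $P_p$ with unknown $p\in[0,1]^m$, the minimax value of $\mathbb E\,W(\hat p,p)$ is $\Theta(\omega_m(n^{-1/2}))$ for all $m,n\ge1$.*

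Although recovery of the whole multiset is slow, the average confidence of the predictions is learned quickly. We measure smoothness by the Gini index $V(p)=m^{-1}\sum_jp_j(1-p_j)$.

**Proposition 1.** *Under Assumption 2, each of the following holds with probability at least $1-\delta$.*

*(i) With the CE loss, $\mathbb E_{\mathbf B}|V(\hat f_k(\mathbf B))-V(\eta_k(\mathbf B))|\le C\varepsilon_n$.*

*(ii) If $\eta_k$ takes values in $\{0,1\}$, then with either loss,*
$$\mathcal W_k(\hat f_k)+\mathbb E_{\mathbf B}\max_j\min\{\hat f_k(x_j),1-\hat f_k(x_j)\}\le C\varepsilon_n^2 .$$

The proofs are in Appendices B.3 and B.4. Part (ii) controls even the least confident prediction in a bag, with only logarithmic dependence on $m$.

### 3.3 Estimation Error Bound

A learning rule is *proper* if it returns members of $\mathcal F$, as PVC does.

**Theorem 3.** *(i) Under Assumption 1, for every data distribution, with probability at least $1-\delta$,*
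$$\sum_{k=1}^q\mathcal E_k(\hat f_k)\le\begin{cases}C_a\,qm\sqrt{\dfrac{d+\log(1/\delta)}{n}}&\text{for CE},\\[10pt] C_a\,\dfrac{q\sqrt{d+\log(1/\delta)}+\sqrt{qd\log 2m}}{\sqrt{mn}}&\text{for MSE}.\end{cases}$$

*(ii) Let $n\ge d$ for CE and $n\ge qd\log2m$ for MSE. There is a class $\mathcal F\subseteq[1/4,3/4]^{\mathcal X}$ of pseudo-dimension at most $d$ on which every proper rule has, for some distribution with deterministic labels, expected estimation error at least*
$$c\,qm\sqrt{d/n}\quad\text{for CE},\qquad c\,\big(q+\sqrt{q\log2m}\big)\sqrt{d/(mn)}\quad\text{for MSE}.$$

Appendix B.5 contains the proof. Compared with Theorem 3 of Ma et al. (2026a), the CE bound improves by $\sqrt m$ and has no logarithmic factor. The MSE bound improves by $m^2$, ignoring logarithms.

The MSE bound decreases with $m$ because, under Assumption 1, this loss varies only by $O(m^{-1/2})$. Relative to that range, the earlier bound becomes informative at about $dm^4$ bags, whereas order $d\log2m$ bags suffice here.

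**Theorem 4.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\mathcal E_k(\hat f_k)\le C_a\,m\,\varepsilon_n^2\quad\text{for CE},\qquad \mathcal E_k(\hat f_k)\le C_a\,\varepsilon_n^2/\sqrt m\quad\text{for MSE}.$$
*For all $m$ and $n\ge d$, there is a class of pseudo-dimension at most $d$, with $a=1/4$, on which every proper rule has worst-case expected error at least $c\,md/n$ for CE and $c\,d/(n\sqrt m)$ for MSE under Assumption 2.*

Appendix B.6 contains the proof. The upper and lower bounds differ by the factor $\log(emn/d)$.

## 4 CONCLUSION

We determined the worst-case estimation error of PVC under both losses and the sharp stability of its aggregation. We used the latter to turn population-level recovery into a finite-sample guarantee. The logarithmic gaps in Eq. (2) and Theorem 4 remain open. The lower bounds in Theorems 3 and 4 concern proper rules, and we make no claim about improper ones.

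# A RELATED WORK

For i.i.d. instances, Li et al. (2024) proved optimistic rates for classification. Busa-Fekete et al. (2025) obtained nearly optimal rates for the squared loss, and Applebaum et al. (2025) treated general losses. These results bound an instance-level risk under a stronger sampling assumption, so they are not directly comparable with ours. For dependent bags, Ma et al. (2026b) matched factorial moments of the counts. Their generalization bound concerns a different risk, contains a factor $\sqrt m$, and gives no rate for recovering the posteriors.

For one Poisson binomial distribution, Diakonikolas et al. (2016a) showed that estimating the parameters to accuracy $t$ needs $2^{\Omega(1/t)}$ samples when $m=\Omega(1/t)$. Our lower-bound construction adapts their Chebyshev nodes by rescaling and repeating them. Fotakis et al. (2017) gave an upper bound of $2^{O(m\max\{\log(1/t),\log m\})}$ in the maximum norm, using additional samples from powers of the distribution. Corollary 1 shows that the sample complexity in $W$ is $(2mt)^{\Theta(1/t)}$ for $1/m\le t\le c$. Hundrieser et al. (2025) proved moment comparison inequalities for uniform measures on $m$ atoms, with constants that depend on $m$.

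Several of our tools have earlier sources. Kong & Valiant (2017) and Musco et al. (2025) bound Wasserstein distances through moments and Jackson's theorem. Bakshi et al. (2026) also place the points in the interior of the Chebyshev interval. Diakonikolas et al. (2016a;b) compare parameters through logarithms of generating functions. Controlling zeros from estimates on a level curve is a theme of Andrievskii & Blatt (2002). Lemma 3 is an offset symmetrization argument (cf. Liang et al., 2015), and the CE part of Lemma 4 follows the bracketing method of Wong & Shen (1995). Sabato & Tishby (2012) and Ma et al. (2026a) cover bag-level classes through the pooled instances.

# B PROOF

We write $\langle\cdot\rangle$ for the average over $\varphi\in[-\pi,\pi]$. Put $v=|\sin(\varphi/2)|$, so that $|\varphi|/\pi\le v\le|\varphi|/2$. The Fourier transform of $P_p$ is $\hat P_p(\varphi)=\prod_j(1-p_j+p_je^{\mathrm i\varphi})$, and
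$$1-p_j+p_je^{\mathrm i\varphi}=e^{\mathrm i\varphi/2}\Big(\cos\frac\varphi2+\mathrm i(2p_j-1)\sin\frac\varphi2\Big),\qquad |1-p_j+p_je^{\mathrm i\varphi}|^2=1-4p_j(1-p_j)v^2.\tag{3}$$

## B.1 PROOF OF THEOREM 1

**Lemma 1.** *Let $m\ge2$ and $\|P_p-P_{p'}\|_1\le\varepsilon$. Let $s>0$ and $\rho=\frac{\sqrt3}{2}\sinh s$ satisfy $\varepsilon(1+1/\rho)^m\le1/2$. Then, for every integer $K\ge1$,*
$$W(p,p')\le\frac CK+\frac8m\,e^{Ks}\,\varepsilon\,(1+1/\rho)^{m-1}.$$

*Proof.* **The polynomial ratio.** Since $t-p_j=p_j(t-1)+(1-p_j)t$,
$$A_p(t):=\prod_j(t-p_j)=\sum_{l=0}^mP_p(l)(t-1)^lt^{m-l}.$$
Also, $\max\{|t|,|t-1|\}\le1+|t-p_j|$ for every complex $t$ and every $j$. Hence
$$\Big|\frac{A_{p'}(t)}{A_p(t)}-1\Big|\le\varepsilon\prod_j\Big(1+\frac1{|t-p_j|}\Big).\tag{4}$$

Write $p_j=\frac12+\cos\theta_j$ and $p'_j=\frac12+\cos\theta'_j$, with angles in $[\pi/3,2\pi/3]$. Set $\zeta=e^{s+\mathrm i\varphi}$ and $t=\frac12+\frac12(\zeta+\zeta^{-1})$. Then
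$$t-p_j=\tfrac\zeta2\,(1-e^{\mathrm i\theta_j}/\zeta)(1-e^{-\mathrm i\theta_j}/\zeta).\tag{5}$$
With $X_\pm=\cosh s-\cos(\varphi\pm\theta_j)$, this gives
$$|t-p_j|^2=X_+X_-=(\cos\varphi-\cosh s\cos\theta_j)^2+\sinh^2s\,\sin^2\theta_j\ge\rho^2 .$$
Moreover, $X_++X_-=2\cosh s-2\cos\varphi\cos\theta_j\ge1$, so $|t-p_j|^{-2}\le X_+^{-1}+X_-^{-1}$. Since $\langle X_\pm^{-1}\rangle=1/\sinh s\le1/\rho$, we get
$$\big\langle(1+|t-p_j|^{-1})^2\big\rangle\le4(1+1/\rho).$$
Apply the Cauchy–Schwarz inequality to two factors in Eq. (4), and bound each other factor by $1+1/\rho$. This yields
$$\big\langle|A_{p'}/A_p-1|\big\rangle\le4\varepsilon(1+1/\rho)^{m-1}.\tag{6}$$

**The logarithm.** Let $D_r=\sum_j(\cos r\theta_j-\cos r\theta'_j)$ and $U(\zeta)=2\sum_{r\ge1}D_r\zeta^{-r}/r$. By Eq. (5), $e^U=A_{p'}/A_p$ on $|\zeta|>1$. Because $\rho$ increases with $s$, Eq. (4) gives $|e^U-1|\le1/2$ throughout $|\zeta|\ge e^s$. As $U(\infty)=0$, the function $U$ is the principal logarithm of the ratio there. Therefore
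$$|U|\le2\,|A_{p'}/A_p-1|\qquad\text{on }|\zeta|=e^s.\tag{7}$$

**Duality.** Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then $\Psi(\varphi)=\psi(\frac12+\cos\varphi)$ is even and 1-Lipschitz. Jackson's kernel is an even, nonnegative trigonometric polynomial $J$ of degree at most $K$ with $\int_{-\pi}^\pi J=1$ and $\int_{-\pi}^\pi|\varphi|J\le C/K$ (DeVore & Lorentz, 1993, Chapter 7). Thus $T=\Psi*J=\sum_{r=0}^Ka_r\cos r\varphi$ satisfies $\|T-\Psi\|_\infty\le C/K$ and $\|T'\|_\infty\le1$.

The function $Q(\zeta)=\frac12\sum_{r=1}^Kra_r(\zeta^r-\zeta^{-r})$ has modulus $|T'|\le1$ on the unit circle. The maximum principle for $\zeta^{-K}Q(\zeta)$ outside the unit disk gives $|Q|\le e^{Ks}$ on $|\zeta|=e^s$. Taking the constant Laurent coefficient of $UQ$ on this circle, we obtain
$$\Big|\sum_j\big(T(\theta_j)-T(\theta'_j)\big)\Big|=\Big|\sum_{r=1}^Ka_rD_r\Big|=|\langle UQ\rangle|\le8e^{Ks}\varepsilon(1+1/\rho)^{m-1},$$
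by Eqs. (6) and (7). Replacing $T$ by $\Psi$ costs at most $Cm/K$. Kantorovich–Rubinstein duality, $mW(p,p')=\sup_\psi\sum_j(\psi(p_j)-\psi(p'_j))$, finishes the proof. □

*Proof of Theorem 1(i).* We show that $W\le C\omega_m(\varepsilon)$ whenever $\|P_p-P_{p'}\|_1\le\varepsilon$. This is immediate if $m=1$ or $\varepsilon\ge1$, and the case $\varepsilon=0$ follows by a limit. Let $m\ge2$ and $L=\log(1/\varepsilon)\in(0,\infty)$.

**Case $L\le m$.** Take $\rho=2m/L$. Then $\varepsilon(1+1/\rho)^m\le e^{-L/2}$ and
$$1\le s\le\log(6m/L)\le2\log(em/L).$$
If $L<4s$, then $W\le1\le4s/L$. Otherwise $L\ge4$, and Lemma 1 applies with $K=\lfloor L/(4s)\rfloor\ge L/(8s)$. It gives $W\le Cs/L+8e^{-L/4}\le Cs/L$. Together with $W\le1$, this proves the claim.

**Case $m<L<3m$.** The previous case, applied to $e^{-m}$, gives $W\le C/m\le Ce^2\omega_m(\varepsilon)$.

**Case $L\ge3m$.** Define $\rho$ by $1+1/\rho=e^{-2}\varepsilon^{-1/m}\ge e$. Then $\rho\le\min\{1,2e^2\varepsilon^{1/m}\}$, $s\le2\rho\le m$, and $\varepsilon(1+1/\rho)^m=e^{-2m}$. Take $K=\lceil m/s\rceil$, so that $Ks\le2m$. Lemma 1 gives
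$$W\le Cs/m+8\rho/m\le C\varepsilon^{1/m}/m.\qquad\square$$

*Proof of Theorem 1(ii).* Fix $r\in[m]$ and $h\in(0,1/4]$. For $j\in[r]$, let $u_j=\cos(2j\pi/r)$ and $u'_j=\cos((2j-1)\pi/r)$. With $T_r$ the Chebyshev polynomial,
$$\prod_j(x-u_j)=2^{1-r}(T_r(x)-1),\qquad\prod_j(x-u'_j)=2^{1-r}(T_r(x)+1).\tag{8}$$
Let $p$ consist of $\lfloor m/r\rfloor$ copies of the block $(\frac12+hu_j)_{j\le r}$, with all other coordinates equal to $\frac12$. Define $p'$ from $u'$ in the same way.

For almost every $x\in(-1,1)$, the two polynomials in Eq. (8) have opposite signs. They therefore have different numbers of roots above $x$. Since $W$ is the $L_1$ distance between the distribution functions,
$$W(p,p')\ge2h\lfloor m/r\rfloor/m\ge h/r.\tag{9}$$

Eq. (8) also gives $\prod_j(X-Yu_j)-\prod_j(X-Yu'_j)=-2^{2-r}Y^r$. By Eq. (3), the Fourier transforms of the two blocks differ in modulus by $4(hv)^r$, and each coordinate contributes a factor of modulus at most $e^{-3v^2/8}$. Replacing one block at a time gives
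$$|\hat P_p-\hat P_{p'}|\le4\,\frac mr\,(hv)^re^{-3(m-r)v^2/8}.\tag{10}$$

**One block.** Take $r=m$ and $h=\varepsilon^{1/m}/8$. Since $P_p(l)\ge4^{-m}$ for $0\le l\le m$, Parseval's identity gives
$$H^2\le4^m\|P_p-P_{p'}\|_2^2\le16\cdot4^mh^{2m}\le\varepsilon^2 .$$
By Eq. (9), $W\ge\varepsilon^{1/m}/(8m)$. This proves the claim if $L\ge m$. It also proves it if $L<m$ and $\omega_m(\varepsilon)\le32/m$.

**Many blocks.** In the remaining case, put $\ell=\log(em/L)\ge1$, $r_0=32L/\ell$, $r=\max\{12,\lceil r_0\rceil\}$ and $h=1/4$. The inequality $\omega_m(\varepsilon)>32/m$ ensures that $r\le m$.

Let $x=r/(4m)\le1/4$. We have $e^{3rv^2/8}\le e^{3r/8}$ and $v^re^{-3mv^2/8}\le(4r/(3em))^{r/2}$, so the right side of Eq. (10) is at most $4(m/r)x^{r/2}$. By Cauchy–Schwarz, Parseval and $r\ge12$,
$$H^2\le\|P_p-P_{p'}\|_1\le4\sqrt{2m}\,\frac mr\,x^{r/2}\le\sqrt r\,x^{(r-3)/2}\le x^{r/4}.$$

Let $\lambda=\log(4m/r_0)\ge\log4$. Then $m/L\le8e^\lambda$, so $\ell\le\log(8e)+\lambda\le4\lambda$. The function $z\log(4m/z)$ increases on $(0,m]$. Hence $\frac r4\log\frac1x\ge r_0\lambda/4\ge2L$, which gives $H\le\varepsilon$. Finally, $r\le44/\omega_m(\varepsilon)$, and Eq. (9) yields $W\ge\omega_m(\varepsilon)/176$. □

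## B.2 PROOF OF THEOREM 2

We need four lemmas.

**Lemma 2.** *The function $\omega_m$ is nondecreasing, and the following hold for $\varepsilon>0$.*

*(a) $\omega_m(t\varepsilon)\le t^2\omega_m(\varepsilon)$ for $t\ge1$, and $\omega_m(m\varepsilon)\le e^4\omega_m(\varepsilon)$.*

*(b) If $X\ge0$ and $\mathbb EX^2\le\varepsilon^2$, then $\mathbb E\,\omega_m(X)\le2\omega_m(\varepsilon)$.*

*(c) For $N\ge1$, $\omega_m(\sqrt{\log(eN)/N})\le C(\log eN)^{1/(2m)}\omega_m(N^{-1/2})$.*

*Proof.* As a function of $L\in\mathbb R$, $\omega_m$ is continuous and piecewise smooth. Let $D=-\frac{d}{dL}\log\omega_m$. We have $D=0$ where $\omega_m=1$, and $D=1/m$ for $L>m$. Elsewhere,
$$D=\frac1L+\frac1{L\log(em/L)}\le\frac2L .$$
In this last region $L\ge\log(em/L)$, which implies $L\ge1+\frac12\log m$. Thus $0\le D\le4/(2+\log m)$ almost everywhere, proving monotonicity and (a). Part (b) follows from $\omega_m(X)\le(1+X^2/\varepsilon^2)\omega_m(\varepsilon)$.

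For (c), use (a) if $N<100$. Otherwise let $L_0=\frac12\log N$ and $L_1=L_0-\frac12\log\log(eN)\ge L_0/2$, and integrate $D\le2/L+1/m$ over $[L_1,L_0]$. □

**Lemma 3.** *Let $\Phi$ be a class of $[0,1]$-valued functions. Suppose that on any $2n$ points it has a cover by at most $\mathcal N$ of its members, with radius $\gamma'$ in the maximum norm. For i.i.d. $Z_1,\dots,Z_n$, with probability at least $1-\delta$, every $\phi\in\Phi$ satisfies*
$$\mathbb E\phi\le\frac3n\sum_i\phi(Z_i)+4\gamma'+\frac{2\log(\mathcal N/\delta)}n .$$

*Proof.* Let $X=\sup_\phi\sum_i(\mathbb E\phi-3\phi(Z_i))$. Take an independent sample $(Z_i')$ and independent uniform signs $\sigma_i$. Write $\phi_i=\phi(Z_i)$ and $\phi_i'=\phi(Z'_i)$. Jensen's inequality and random exchanges of $Z_i$ with $Z_i'$ give
$$\mathbb Ee^{X/2}\le\mathbb E\sup_\phi\exp\sum_i\Big(\sigma_i(\phi'_i-\phi_i)-\tfrac12(\phi_i'+\phi_i)\Big).$$
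Passing to the cover costs a factor $e^{2n\gamma'}$. For each member of the cover, the expectation over the signs is at most one, because $\cosh z\le e^{z^2/2}$ and $(\phi_i'-\phi_i)^2\le\phi_i'+\phi_i$. Hence $\mathbb Ee^{X/2}\le\mathcal Ne^{2n\gamma'}$, and Markov's inequality applies. □

**Lemma 4.** *Under Assumption 2, let $\kappa=\sup_{f\in\mathcal F,\mathbf B}\|P_{f(\mathbf B)}\|_\infty\le1$. With probability at least $1-\delta$,*
$$\mathbb E_{\mathbf B}H^2(P_{\hat f_k(\mathbf B)},P_{\eta_k(\mathbf B)})\le C\varepsilon_n^2\ \ \text{for CE},\qquad\mathbb E_{\mathbf B}\|P_{\hat f_k(\mathbf B)}-P_{\eta_k(\mathbf B)}\|_2^2\le C\kappa\varepsilon_n^2\ \ \text{for MSE}.$$

*Proof.* We drop the index $k$ and denote the sample by $(\mathbf B^i,S^i)$. Put $\gamma=(d/(mn))^2$. On any $2mn$ instances, apply Sauer's lemma to the thresholds $\gamma,2\gamma,\dots$ in $(0,1]$. This gives a subset of $\mathcal F$ that is a $\gamma$-cover in the maximum norm, of size at most
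$$\mathcal N=\big(2emn/(\gamma d)\big)^d,\qquad\log\mathcal N\le3d\log(emn/d).\tag{11}$$
By coupling the Bernoulli variables, $\|p-p'\|_\infty\le\gamma$ implies $\|P_p-P_{p'}\|_1\le2m\gamma$.

Condition on the training bags, fix such a cover of their instances, and let $Q_i=P_{f^*(\mathbf B^i)}$. The counts $S^i$ are then independent with laws $Q_i$.

**Cross-entropy loss.** For $f'$ in the cover, let $\bar P_i(l)$ be the coefficient of $z^l$ in
$$\prod_j\big(1-f'(x^i_j)+\gamma+(f'(x^i_j)+\gamma)z\big).$$
If $f'$ approximates $f$, then $P_{f(\mathbf B^i)}\le\bar P_i$ pointwise. The total mass of $\bar P_i$ is $(1+2\gamma)^m\le1+7m\gamma$.

Let $r_i=\sum_l\sqrt{\bar P_i(l)Q_i(l)}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every member of the cover satisfies
$$\prod_i\sqrt{\bar P_i(S^i)/Q_i(S^i)}\le\frac{2\mathcal N}\delta\prod_ir_i .$$
For the member that approximates $\hat f$, the left side is at least one, since $\hat f$ maximizes the likelihood. For this member, with $H_i=H(P_{\hat f(\mathbf B^i)},Q_i)$, Cauchy–Schwarz gives
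$$r_i\le1-H_i^2/2+\sqrt{7m\gamma}\le\exp(-H_i^2/2+3d/n).$$
Hence $\sum_iH_i^2/2\le\log(2\mathcal N/\delta)+3d$.

Now apply Lemma 3, with failure probability $\delta/2$, to $\phi_f(\mathbf B)=H^2(P_{f(\mathbf B)},P_{f^*(\mathbf B)})/2$. By the triangle inequality for $H$, we may take $\gamma'=2\sqrt{m\gamma}\le2d/n$. This proves the CE bound.

**MSE loss.** For $f'$ in the cover, let $\Delta_i=P_{f'(\mathbf B^i)}-Q_i$ and $Y_i=\Delta_i(S^i)-\sum_l\Delta_i(l)Q_i(l)$. On bag $i$, the loss of $f'$ minus that of $f^*$ is $\|\Delta_i\|_2^2-2Y_i$. We have $\mathbb EY_i=0$, $|Y_i|\le2\kappa$ and $\mathbb EY_i^2\le\kappa\|\Delta_i\|_2^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{Y_i/(4\kappa)}\le e^{\|\Delta_i\|_2^2/(16\kappa)}.$$
Thus, with probability at least $1-\delta/2$, every member of the cover satisfies
$$\sum_i\big(\|\Delta_i\|_2^2-2Y_i\big)\ge\tfrac12\sum_i\|\Delta_i\|_2^2-8\kappa\log(2\mathcal N/\delta).$$

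Replacing $\hat f$ by its approximation changes each loss and each $\|\Delta_i\|_2^2$ by at most $4m\gamma$. This is at most $8\kappa d/n$, because $\kappa\ge1/(m+1)$. The empirical loss of $\hat f$ is at most that of $f^*$, so $\sum_i\|P_{\hat f(\mathbf B^i)}-Q_i\|_2^2\le C\kappa n\varepsilon_n^2$. Finally, apply Lemma 3 to $\phi_f=\|P_{f(\mathbf B)}-P_{f^*(\mathbf B)}\|_2^2/(2\kappa)\in[0,1]$, with $\gamma'=4d/n$ and failure probability $\delta/2$. □

The next lemma is a form of Assouad's method (see Tsybakov, 2009, Chapter 2).

**Lemma 5.** *Let $\tau$ be uniform on a binary cube, and let the data be $n$ i.i.d. draws from $\mu_\tau$. Suppose that $H^2(\mu_\tau,\mu_{\tau'})\le1/(4n)$ whenever $\tau$ and $\tau'$ differ in one bit. Then every estimator of any given bit errs with probability at least $1/4$.*

*Proof.* Condition on the other bits. Since $H^2$ is subadditive over products, the two sample laws have $H\le1/2$, and hence total variation distance at most $1/2$. Any test between them has average error at least $1/4$. □

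*Proof of Theorem 2.* **Upper bound.** Let $X=\|P_{\hat f_k(\mathbf B)}-P_{\eta_k(\mathbf B)}\|_1$. Lemma 4 gives $\mathbb E_{\mathbf B}X^2\le Cm\varepsilon_n^2$ for either loss. Here we use $X\le2H$ for CE and $\|\cdot\|_1^2\le(m+1)\|\cdot\|_2^2$ for MSE. Theorem 1(i) and Lemma 2(a,b) now give $\mathcal W_k(\hat f_k)\le C\omega_m(\varepsilon_n)$.

With $N=n/d$, we have $\varepsilon_n^2\le(1+\log(2/\delta))\,m\log(eN)/N$. By Lemma 2(a,c),
$$\omega_m(\varepsilon_n)\le C(1+\log(2/\delta))(\log eN)^{1/(2m)}\omega_m(N^{-1/2}).$$
Integrating over $\delta\in(0,1)$ proves Eq. (2).

**Lower bound.** Take $p^0,p^1$ from Theorem 1(ii) with $\varepsilon=\frac12\sqrt{d/n}$, and sort both increasingly. On $\mathcal X=[d]\times[m]$, define $f_\tau(u,j)=p_j^{\tau_u}$ for $\tau\in\{0,1\}^d$. This class has $2^d$ members, so its pseudo-dimension is at most $d$. Let $\mathbf B$ be uniform on the bags $\mathbf B_u=[(u,1),\dots,(u,m)]$, and let $\eta_k=f_\tau$. Instances outside class $k$ receive one fixed other label.

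Changing one bit of $\tau$ changes the law of an observation by $H^2\le\varepsilon^2/d=1/(4n)$. Estimate $\tau_u$ by whichever of $p^0,p^1$ is closer to $\tilde f(\mathbf B_u)$ in $W$. An error implies $W(\tilde f(\mathbf B_u),p^{\tau_u})\ge W(p^0,p^1)/2$. By Lemma 5, the risk averaged over $\tau$ is at least $W(p^0,p^1)/8$. By Lemma 2(a), this is at least $c\,\omega_m(\sqrt{d/n})$. □

## B.3 PROOF OF COROLLARY 1

The lower bound is the preceding construction with $d=1$. For the upper bound, let $P^{\rm emp}$ be the empirical distribution, and let $\hat p$ minimize $\|P_{\hat p}-P^{\rm emp}\|_1$ over $[0,1]^m$. Then
$$\mathbb E\|P_{\hat p}-P_p\|_1^2\le4(m+1)\,\mathbb E\|P^{\rm emp}-P_p\|_2^2\le4(m+1)/n.$$
Theorem 1(i) and Lemma 2(a,b) give the result. □

## B.4 PROOF OF PROPOSITION 1

**(i)** By Lemma 4, it suffices to show that $|V(p)-V(p')|\le CH$, where $H=H(P_p,P_{p'})$. We may assume $H\le1/2$. For any function $g$ of the count $S$, Cauchy–Schwarz gives
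$$|\mathbb E_pg-\mathbb E_{p'}g|^2\le2H^2\,(\mathbb E_pg^2+\mathbb E_{p'}g^2).\tag{12}$$
Let $Z=(S-\sum_jp_j)/\sqrt m$ and $\mu=\mathbb E_{p'}Z$. Then $\mathbb E_pZ^2=V(p)$ and $\mathbb E_{p'}Z^2=V(p')+\mu^2$. Since $V\le1/4$, Eq. (12) with $g=Z$ gives $\mu^2\le H^2(1+2\mu^2)$, so $\mu^2\le2H^2$.

By Hoeffding's inequality, the fourth moment of $Z$ is then at most $C$ under both laws. Eq. (12) with $g=Z^2$ gives $|V(p')+\mu^2-V(p)|\le CH$, and the claim follows.

**(ii)** Here $S_k=\sum_j\eta_k(x_j)$ is a function of the bag. Put $\phi_f(\mathbf B)=1-P_{f(\mathbf B)}(S_k)$. The function $f_k^*$ has zero empirical loss, so $\hat f_k$ does too. Hence $\phi_{\hat f_k}$ vanishes on the sample. Lemma 3 and Eq. (11), with $\gamma'=2m\gamma$, give $\mathbb E_{\mathbf B}\phi_{\hat f_k}\le C\varepsilon_n^2$.

Fix a bag, and write $p=\hat f_k(\mathbf B)$ and $\phi=\phi_{\hat f_k}(\mathbf B)$. Conditioning on all Bernoulli variables but the $j$-th shows that $P_p(S_k)\le\max\{p_j,1-p_j\}$. Therefore $\min\{p_j,1-p_j\}\le\phi$ for every $j$.

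Let $\bar p$ round $p$ to $\{0,1\}^m$, so that $\|p-\bar p\|_\infty\le\phi$. The mean of $P_p$ is within $m\phi$ of $S_k$. Thus $W(\bar p,\eta_k(\mathbf B))=|\sum_j\bar p_j-S_k|/m\le2\phi$, and $W(p,\eta_k(\mathbf B))\le3\phi$. Taking expectations finishes the proof. □

## B.5 PROOF OF THEOREM 3

**Lemma 6.** *For $p\in[a,1-a]^m$, $j\in[m]$ and $0\le l\le m$, with $\partial_j=\partial/\partial p_j$,*
$$|\partial_j\log P_p(l)|\le\frac1a,\qquad P_p(l)\le\frac{C_a}{\sqrt m},\qquad|\partial_jP_p(l)|\le\frac{C_a}m,\qquad\big|\partial_j\|P_p\|_2^2\big|\le\frac{C_a}{m^{3/2}} .$$
*If $l\le am/2$, then also $|\partial_jP_p(l)|\le C_am^{-3/2}$.*

*Proof.* Let $S'$ be the count without coordinate $j$, and let $P'$ be its law. Then
$$P_p(l)=p_jP'(l-1)+(1-p_j)P'(l),\qquad\partial_jP_p(l)=P'(l-1)-P'(l).$$
This gives the first bound. It also gives the last one, since for $l\le am/2$,
$$|\partial_jP_p(l)|\le\Pr(S'\le am/2)\le e^{am/2}\,\mathbb Ee^{-S'}\le e^{am/2-(1-1/e)a(m-1)}\le2e^{-am/8}.$$

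By Eq. (3), a product of $m-1$ or $m$ Fourier factors has modulus at most $2e^{-amv^2}$. The derivative of one factor with respect to its parameter has modulus $2v$. The derivative of its squared modulus is at most $4v^2$ in absolute value. The other three bounds now follow from Fourier inversion, Parseval's identity, and $\langle v^re^{-amv^2}\rangle\le C_am^{-(r+1)/2}$ for $r=0,1,2$. □

**Lemma 7.** *Fix $N\ge1$ bags and $0<M\le\Lambda$. Suppose that the functions $\ell_i$ on $[a,1-a]^m$ satisfy $|\ell_i(p)-\ell_i(p')|\le\min\{M,\Lambda\|p-p'\|_1/m\}$. Under Assumption 1,*
$$\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^N\sigma_i\ell_i(f(\mathbf B^i))\le CM\sqrt{Nd\log(e\Lambda/M)} .$$

*Proof.* For $f,f'\in\mathcal F$,
$$\frac1N\sum_i|\ell_i(f(\mathbf B^i))-\ell_i(f'(\mathbf B^i))|^2\le\frac{M\Lambda}{mN}\sum_{i,j}|f(x^i_j)-f'(x^i_j)|.$$
By Haussler's theorem, the empirical $L_1$ packing number of $\mathcal F$ at scale $t\le1$ is at most $e(d+1)(2e/t)^d$ (Anthony & Bartlett, 2009, Theorem 18.4). Hence the loss class has an empirical $L_2$ cover of size $(CM\Lambda/u^2)^d$ at each scale $u\le M$. Its diameter is at most $M$. Dudley's inequality bounds the expectation by $C\sqrt N\int_0^M\sqrt{d\log(CM\Lambda/u^2)}\,du$, which gives the claim. □

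*Proof of Theorem 3(i).* Let $R$ and $\hat R$ be the population and empirical risks, summed over classes. The estimation error is at most
$$X=\sup_{\mathcal F^q}(R-\hat R)+\sup_{\mathcal F^q}(\hat R-R).$$
By symmetrization, $\mathbb EX\le\frac4n\mathbb E\sum_k\mathfrak R_k$, where $\mathfrak R_k=\mathbb E_\sigma\sup_f\sum_i\sigma_i\mathcal L(P_{f(\mathbf B^i)},S^i_k)$.

**Cross-entropy loss.** Lemmas 6 and 7, with $M=\Lambda=m/a$, give $\mathfrak R_k\le C_am\sqrt{nd}$. Each loss lies in $[0,m\log(1/a)]$, so replacing one observation changes $X$ by at most $C_aqm/n$. McDiarmid's inequality proves the bound.

**MSE loss.** Write
$$\mathcal L_{\rm MSE}(P,l)-1=\big[\|P\|_2^2-2P(l)\,\mathbb I(l\le am/2)\big]-2P(l)\,\mathbb I(l>am/2).$$
By Lemma 6, the bracket satisfies the condition of Lemma 7 with $M=\Lambda=C_a/\sqrt m$. The last term satisfies it with $M=C_a/\sqrt m$ and $\Lambda=C_a$, and is nonzero only on the $n_k$ bags with $S^i_k>am/2$.

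The counts in a bag sum to $m$. Hence $\sum_kn_k\le2n/a$ and $\sum_k\sqrt{n_k}\le\sqrt{2qn/a}$. It follows that
$$\sum_k\mathfrak R_k\le C_a\sqrt{\frac dm}\sum_k\Big(\sqrt n+\sqrt{n_k\log2m}\Big)\le C_a\sqrt{\frac{nd}m}\Big(q+\sqrt{q\log2m}\Big).$$
Each loss is within $C_a/\sqrt m$ of one. McDiarmid's inequality, with differences $C_aq/(n\sqrt m)$, proves the bound. □

**Lemma 8.** *Let $\nu=\lfloor\sqrt m\rfloor$, and let $*$ denote convolution. Then*
$$\|\mathrm{Bin}(m,\tfrac34)\|_2^2-\|\mathrm{Bin}(m,\tfrac12)\|_2^2\ge\frac c{\sqrt m},\qquad\big\|\mathrm{Bin}(m-\nu,\tfrac14)*\mathrm{Bin}(\nu,\tfrac34)-\mathrm{Bin}(m,\tfrac14)\big\|_2^2\ge\frac c{\sqrt m}.$$

*Proof.* By Parseval's identity and Eq. (3), the two quantities equal
$$\big\langle(1-\tfrac34v^2)^m-(1-v^2)^m\big\rangle\qquad\text{and}\qquad\big\langle4(1-\tfrac34v^2)^m\sin^2(\nu\vartheta)\big\rangle,$$
where $\vartheta=\arctan(\frac12\tan\frac\varphi2)$. Both integrands are nonnegative. On the interval $1/(2\sqrt m)\le\varphi\le1/\sqrt m$, the first is at least $\frac m4v^2(1-v^2)^{m-1}\ge c$. On the same interval, $\varphi/4\le\vartheta\le\varphi/2$, so $\nu\vartheta\in[1/16,1/2]$ and the second is also at least $c$. □

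*Proof of Theorem 3(ii).* We use two constructions from one family. Its parameters are $p_0\in\{1/4,1/2\}$ and positive integers $b,\nu$ with $\nu2^{b-1}\le m$.

An instance is a pair $(z,y)$, where $z\in\{\star\}\cup([d]\times\{0,1\}^b)$ and $y\in[q]$ is its label. Labels are therefore deterministic. For $t=(t_1,\dots,t_d)\in(\{0,1\}^b)^d$, set
$$f_t(z,y)=\begin{cases}3/4,&z=(u,t_u)\text{ for some }u\in[d],\\ p_0,&\text{otherwise}.\end{cases}$$
Each $f_t$ ignores $y$ and takes its larger value at only $d$ values of $z$. The class thus has pseudo-dimension at most $d$.

A bag has *type* $(u,i,\xi)\in[d]\times[b]\times\{0,1\}$ if its $z$-coordinates consist of $\nu$ copies of each $(u,w)$ with $w_i=\xi$, padded with $\star$, in a fixed order. On such a bag, $f_t$ predicts the count distribution
$$P^1=\mathrm{Bin}(m-\nu,p_0)*\mathrm{Bin}(\nu,\tfrac34)\ \text{ if }t_{u,i}=\xi,\qquad P^0=\mathrm{Bin}(m,p_0)\ \text{ otherwise}.$$
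We also use that Bernoulli laws with means $\frac12\pm\beta$ satisfy $H^2\le8\beta^2$.

**First construction.** Take $b=1$, $\nu=m$, $p_0=1/2$ and $\beta=\sqrt{d/(32n)}$. Given $\tau\in\{0,1\}^d$, draw $u$ uniformly, and let $\xi=\tau_u$ with probability $\frac12+\beta$. Form a bag of type $(u,1,\xi)$ with all labels equal to 1.

For each $k\ge2$, we have $S_k=0$. Put $G=\mathcal L(P^1,0)-\mathcal L(P^0,0)$. For CE, $G=m\log2$. For MSE, $G\ge c/\sqrt m$, by Lemma 8 and $P^1(0)\le P^0(0)$. In both cases,
$$\mathcal E_k(f_t)=\frac{2\beta G}d\,\#\{u:1-t_u\ne\tau_u\}.$$
Neighboring values of $\tau$ give $H^2\le8\beta^2/d=1/(4n)$. By Lemma 5, every proper rule has estimation error at least $(q-1)\beta G/2$ on average over $\tau$ and the data. This proves the CE bound and the term $q\sqrt{d/(mn)}$ of the MSE bound.

**Second construction.** For MSE, take $p_0=1/4$, $\nu=\lfloor\sqrt m\rfloor$ and $b=1+\lfloor\log_2\sqrt m\rfloor$. Then $c\log2m\le b\le2\log2m$. Let $\Delta=P^1-P^0$. Since $\Delta$ sums to zero,
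$$\|\Delta\|_2^2=\sum_l\Delta(l)(\Delta(l)-\Delta(0))\le2\max_l|\Delta(l)-\Delta(0)|.$$
By Lemma 8, there is $l_0\in[m]$ such that $G=-2(\Delta(l_0)-\Delta(0))$ satisfies $|G|\ge c/\sqrt m$.

Let $J=(q-1)db$ and $\beta=\sqrt{J/(32n)}\le1/4$. Index $\tau\in\{0,1\}^J$ by $(k,u,i)\in\{2,\dots,q\}\times[d]\times[b]$. Draw $(k,u,i,\xi)$ uniformly and form a bag of type $(u,i,\xi)$. Toss a coin with success probability $\frac12+\beta$ if $\xi=\tau_{k,u,i}$, and $\frac12-\beta$ otherwise. On success, give the first $l_0$ instances label $k$. Give every other instance label 1.

Since $\xi$ is uniform, for each fixed $k\ge2$,
$$\tilde R_k(f_t)=\tfrac12\big(\mathcal L(P^0,0)+\mathcal L(P^1,0)\big)-2\big(P^0(l_0)-P^0(0)\big)\Pr(S_k=l_0)+G\Pr(S_k=l_0,\ \xi=t_{u,i}).$$
Only the last term depends on $t$. Up to an additive constant, it equals $\frac{\beta G}J\#\{(u,i):t_{u,i}=\tau_{k,u,i}\}$. The optimal $t$ is therefore $\tau_k$ or its complement, according to the known sign of $G$, and each wrong bit costs $\beta|G|/J$.

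Even if $(k,u,i,\xi)$ and the coin are revealed, neighboring values of $\tau$ give $H^2\le8\beta^2/J=1/(4n)$. By Lemma 5, the average estimation error is at least
$$\beta|G|/4\ge c\sqrt{qd\log(2m)/(mn)}.$$
Choosing the construction with the larger lower bound completes the proof. □

## B.6 PROOF OF THEOREM 4

**Upper bounds.** Write $P=P_{\hat f_k(\mathbf B)}$ and $Q=P_{\eta_k(\mathbf B)}$. For MSE, $\mathcal E_k(\hat f_k)=\mathbb E_{\mathbf B}\|P-Q\|_2^2$. The bound follows from Lemma 4, since $\kappa\le C_a/\sqrt m$ by Lemma 6.

For CE, $\mathcal E_k(\hat f_k)=\mathbb E_{\mathbf B}\mathrm{KL}(Q\|P)$, and $Q/P\le a^{-m}$. For $0\le t\le4$, we have $t\log t-t+1\le(t-1)^2\le9(\sqrt t-1)^2$. For $t\ge4$, we have $t\log t-t+1\le4(\sqrt t-1)^2\log t$. Putting $t=Q(l)/P(l)$ and summing against $P(l)$ gives
$$\mathrm{KL}(Q\|P)\le\big(9+4m\log(1/a)\big)H^2(P,Q).$$
Lemma 4 now proves the bound.

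**Lower bounds.** Let $\mathcal X=\{0,1,\dots,d\}$. For $\tau\in\{0,1\}^d$, set $f_\tau(0)=1/4$ and $f_\tau(u)=1/4+\tau_u/2$. Let $\eta_k=f_\tau$ with $\tau$ uniform, and give instances outside class $k$ one fixed other label. For each $u\in[d]$, give probability $1/(2n)$ to the bag with $\nu$ copies of $u$ and $m-\nu$ copies of $0$. Give the remaining probability to the bag of zeros.

Bag $u$ is absent from the sample with probability at least $1/2$, and in that event the sample is independent of $\tau_u$. A proper rule therefore gets each bit wrong with probability at least $1/4$.

For CE, take $\nu=m$. The KL divergence between $\mathrm{Bin}(m,\frac14)$ and $\mathrm{Bin}(m,\frac34)$ is $\frac m2\log3$ in either direction, so a wrong bit costs $m\log3/(4n)$. For MSE, take $\nu=\lfloor\sqrt m\rfloor$. By Lemma 8, a wrong bit costs at least $c/(n\sqrt m)$. Summing over the $d$ bits proves both bounds. □
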